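# Provable Signal in Reward Hacking: Sharp Sample Complexity of Post-Training for Non-Commutative Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome verifier accepts some wrong chains of thought. In the reasoning trees of Bu et al. (2025), these acceptances are analyzed as noise, and the cost of direct post-training is set by the rarity of the correct chain. We ask what changes when reasoning steps do not commute, and answer for every finite non-abelian transitive group action. Wrong chains then supply almost all of the learning signal.

When $k$ tokens must be applied in an unknown order, the correct chain has base probability $1/k!$. Yet one REINFORCE step finds it from $D^{2k}k^{O(1)}$ rollouts, where $D$ is the least dimension above one of an irreducible constituent of the action. The optimal cost for adaptive learners that see only rewards is $D^{2k}k^{1-D^2}$, up to a factor $O(\sqrt{\log k})$. Reading the prompts halves the exponent, which is optimal for statistical queries. The two standard curricula also separate. Decreasing hints over $L$ stages takes the $L$-th root of the cost, while a coarse depth-increasing curriculum can make REINFORCE exponentially more expensive than no curriculum.

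## 1 Introduction

Post-training against a binary outcome verifier is a standard way to improve chain-of-thought (CoT) reasoning. Its difficulty is commonly measured by *coverage*, the inverse probability that the base model produces the correct CoT (Foster et al., 2025). In the worst case, outcome rewards cannot efficiently escape the base model (Mousavi-Hosseini & Erdogdu, 2026). Bu et al. (2025) study this barrier in a reasoning tree, where a transformer selects one of $d$ tokens at each of $k$ steps and combines it with its current state. They obtain a cost of roughly $d^{2k}$ for direct training and $kd^2$ for either of two curricula.

A central feature of their model is *reward hacking*: a wrong chain can end at the right answer. In their worked example, parity, every wrong chain is accepted with probability $1/2$, so hacking only adds noise. But parity is commutative, and the whole task is to choose the right tokens. In Countdown, their motivating example, every token is used and the order matters. This suggests the following question.

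> *When reasoning steps do not commute, what do wrongly accepted chains reveal, and what does it cost to learn the order of the steps from them?*

We study steps given by a group action, the standard model of state tracking. A known identity says that two orders of the same tokens agree with a probability determined by an integer, their *genus*. A random order has genus about $k/2$, so its excess reward is exponentially small in $k$. This is far larger than the probability $1/k!$ of the correct order.

We show that this excess can be used. At the base policy, getting one parent–child link right multiplies it by $D$, and such links are exactly what the transformer of Bu et al. parameterizes. An adaptive learner does better still by searching for a slightly lucky wrong order and then repairing it.

**Contributions.**

- We determine the batch size needed by one-step REINFORCE without a curriculum (Thm. 1). Up to polynomial factors, it is $(k!/D^k)^2$ times smaller than squared coverage.
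- We determine the minimax number of reward queries for all $k\le d$, up to $O(\sqrt{\log k})$ (Thm. 2). For permutations of $V$ objects, hacking gives a superpolynomial saving exactly when $V=o(k/\sqrt{\log k})$ (Cor. 1).
- We recover the order from labeled prompts in time $D^kk^{O(1)}$, and prove a matching statistical-query bound (Thm. 3).
- We separate depth-increasing from hint-decreasing curricula (Cor. 2).

App. A discusses further related work and the sources of our tools. Full proofs are in Apps. B and C.

## 2 Theoretical Framework for Post-Training on Non-Commutative Reasoning Trees

**Preliminaries and Notations.** Let $G$ be a finite non-abelian group acting faithfully and transitively, on the right, on a set $X$ of $V$ states. Split $\mathbb C^X$ into orthogonal irreducible representations $U_j$ of dimensions $D_j$, and put

$$\lambda=\#\{j:D_j=1\},\qquad D=\min\{D_j:D_j\ge2\}.$$

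The case $\lambda>1$ means that the state contains a commutative counter, such as the sign of a permutation. Unless called absolute, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the action. Terms $o(1)$ vanish as $k\to\infty$, uniformly in $d$. We write $n=k+1$ and $B=\binom dk$.

### 2.1 Genus Governs Reward Hacking

**Definition 1 (Group Reasoning Tree).** Fix $z_0\in X$ and $1\le k\le d$. A prompt $x$ is uniform in $G^d$. A legal path is a sequence $S=(s_1,\dots,s_k)$ of distinct indices in $[d]$. It generates the CoT $z_t=z_{t-1}x_{s_t}$ and the answer $f_S(x)=z_k$. For an unknown target $S_\star=(i_1,\dots,i_k)$, the reward is $R=\mathbf 1\{f_S(x)=f_{S_\star}(x)\}$.

This is the two-state tree of Bu et al. with update $\Phi(z,v)=zv$ and termination after $k$ steps. For $k\le d/2$ it has their $\Theta(d)$ branching. We also allow $k=d$, the Countdown rule. The base policy is uniform over legal children, so its coverage coefficient is $\mathrm{Cov}=B\,k!$.

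**Definition 2 (Genus).** Let $\sigma_S$ be the $n$-cycle $0\to s_1\to\dots\to s_k\to0$, where $0$ stands for the end-of-sequence token. If $S$ and $S'$ use the same indices, let $c$ be the number of cycles of $\sigma_{S'}^{-1}\sigma_S$. Their genus is the integer $g(S,S')=(n-c)/2$.

The genus is also the least number of block interchanges that turn $S$ into $S'$ (Christie, 1996). The next identity is classical in substance; see App. A.

**Proposition 1 (Acceptance Probability).** *The mean reward $J(S)$ is $1/V$ if $S$ and $S_\star$ use different index sets. Otherwise, with $g=g(S,S_\star)$,*

$$J(S)=\frac\lambda V+\Delta_g,\qquad \Delta_g:=\frac1V\sum_{j:D_j\ge2}D_j^{\,1-2g}. \tag{1}$$

*Moreover $\lambda\le V/2$, and every $S\ne S_\star$ has $1/V\le J(S)\le5/8$.*

#### 2.1.1 Concrete Example: Three Cups

Let each token permute three cups, and let the state be the position of a ball. Then $\lambda=1$, $D=2$, and $J=\frac13+\frac23\,4^{-g}$. For $k=d$, Lemma 1 gives the exact pass rate of the base policy:

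$$\frac13+\frac{k+3}{3\cdot2^k}.$$

At $k=20$, the excess over chance is about $7\times10^{-6}$. The correct chain contributes about $3\times10^{-19}$ of this amount.

More generally, permutations of $V$ objects have $D=V-1$. Arithmetic steps $z\mapsto az+b$ modulo an odd prime $p$, with $a\ne0$, have $D=p-1$. Multiplication in $A_5$ has $D=3$. All three have $\lambda=1$.

### 2.2 RL Finetuning from Outcome Signals

We use the positional transformer policy of Bu et al. After selecting index $a$, it forms the attention vector $\alpha=\operatorname{softmax}((W_{aj})_j)$ and samples the next index from $\operatorname{softmax}(\alpha/\beta)$. Both softmaxes range over legal indices. The base policy is $W=0$.

Their no-curriculum algorithm draws $N$ independent base rollouts and makes one update:

$$W=\frac\eta N\sum_{m=1}^NR^{(m)}\,\nabla_W\log\pi_W(S^{(m)})\Big|_{W=0}. \tag{2}$$

**Theorem 1 (Direct REINFORCE Learns from Wrong Chains).** *Let $k\le d$, with $k$ sufficiently large, and put*

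$$N_0=d^{-1}B^2D^{2k}k^{4-2D}.$$

*There are constants $c_1,C_1>0$ such that the following hold for all $\varepsilon,\delta\in(0,1)$.*

1. *Suppose $\beta\le1/(2\log(kd/\varepsilon))$, $N\ge C_1kN_0\log(d/\delta)$, and $\eta$ is sufficiently large. With probability at least $1-\delta$, the updated policy emits $S_\star$ with probability at least $1-\varepsilon$. If $k\le d/2$, then $N\ge C_1N_0\log(d/\delta)$ suffices.*
2. *Suppose $N\le c_1N_0$. For every $\eta,\beta>0$, with probability at least $1/3$, the updated policy has mean reward at most $13/16$.*

**Remark.** The direct-training bound of Bu et al. computes the gradient margin from the correct suffix alone, as is appropriate for parity. Thm. 1 shows that the resulting squared-coverage law does not extend, uniformly in $k$, to all trees whose spurious acceptance is bounded away from one. For $k=d$, REINFORCE uses only $D^{2k}k^{O(1)}$ rollouts. A verifier that accepted only the correct chain would force every learner to make $\Omega(k!)$ queries.

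*Proof Sketch.* The gradient depends on the positions of a parent and a candidate child. We express the conditional excess reward as a Gaussian matrix integral, which concentrates near rank-one matrices. In the limit the positions matter only through correct links, each of which contributes a factor $D$ (Lemma 3). This gives the true child a margin in every row on the target path.

### 2.3 Test-Time Scaling from Outcome Signals

A *reward-only learner* repeatedly chooses a legal path, using earlier rewards and its own randomness. It then observes that path's reward on a fresh prompt. This class contains adaptive test-time searches over paths. It also contains policy-gradient training of the transformer above with one rollout per prompt, for any optimizer and any number of updates.

Let $T^\star(d,k)$ be the least query budget with which such a learner identifies every target with probability at least $2/3$.

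**Theorem 2 (Minimax Reward-Query Complexity).** *Put $A_k=D^{2k}k^{1-D^2}$. For all $d\ge2$ and $1\le k\le d$,*

$$\begin{aligned}
BA_k&\lesssim T^\star(d,k)\lesssim BA_k\sqrt{\log(k+1)}&&\text{if }\lambda=1,\\
B+A_k&\lesssim T^\star(d,k)\lesssim B+A_k\sqrt{\log(k+1)}&&\text{if }\lambda>1.
\end{aligned}$$

Thus choosing the tokens costs $B$, and ordering them costs $A_k$. The two costs add when the state contains a counter and multiply otherwise. For three cups with $k=d$, the answer is $4^k/k^3$, up to $O(\sqrt{\log k})$.

*Proof Sketch.* The lower bound follows from the second moment of $\Delta_g$. That moment is dominated by orders with about $D^2\log k$ cycles, whereas a typical order has about $\log k$. Our algorithm first searches for one of these rare orders and then lowers its genus by random local moves. Each successful move multiplies the signal by at least four, so the first search dominates the cost.

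The proof also applies when the state space grows with $k$.

**Corollary 1 (When Coverage Is the Right Measure).** *Let $G$ consist of all permutations of $V\ge3$ states. With absolute constants in the exponent,*

$$T^\star(d,k)=\mathrm{Cov}\cdot\prod_{i=1}^{k+1}\Big(1+\frac{i}{(V-1)^2}\Big)^{-1}\cdot(kV)^{\pm O(1)}.$$

*Hence $\mathrm{Cov}/T^\star$ is superpolynomial in $kV$ exactly when $V=o(k/\sqrt{\log k})$.*

**Reading the Prompt.** Now give the learner labeled examples $(x,f_{S_\star}(x))$. If arbitrary answers may be submitted, each label costs at most $V$ verifier queries. For the lower bound we use statistical queries, normalized as in Joshi et al. (2024). A query $\psi(x,y)$ returns $\mathbb E\,\psi(x,f_{S_\star}(x))$ within $\tau\|\psi\|$, where $\|\psi\|$ is the $L^2$ norm for independent uniform $x$ and $y$.

**Theorem 3 (Reading the Prompt Halves the Exponent).** *Let $k=d$ be sufficiently large.*

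1. *The target can be recovered with probability $1-\delta$ from $O(D^kk^{1-D}\log(k/\delta))$ labeled examples, using $k^{O(1)}$ arithmetic operations per example.*
2. *Recovery with probability $2/3$ from $Q$ statistical queries requires $Q/\tau^2\gtrsim D^kk^{1-D}$. This is attained within a factor $O(k^2)$.*

### 2.4 Depth-Increasing versus Hint-Decreasing Curricula

Choose checkpoints $0=\ell_0<\dots<\ell_L=k$, giving blocks of lengths $b_r=\ell_r-\ell_{r-1}$. Each stage learns one block, with previously learned blocks correct and frozen.

- A **depth-increasing** stage runs the learned prefix and is rewarded for the state at $\ell_r$. It chooses among $d-\ell_{r-1}$ indices.
- A **hint-decreasing** stage receives the prefix as a hint, appends the learned suffix, and is rewarded for the final state. It chooses among $d-k+b_r$ indices.

The suffix acts bijectively on states, and (1) does not depend on the starting state. The two stage costs are therefore $T^\star(d-\ell_{r-1},b_r)$ and $T^\star(d-k+b_r,b_r)$. Following Bu et al., we measure a curriculum by the sum of its stage costs.

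**Corollary 2 (The Two Curricula Separate).** *Let $k=d\ge2$.*

1. *Hint-decreasing with $L$ nearly equal blocks costs at most $D^{2k/L}k^{O(1)}$.*
2. *Every depth-increasing curriculum with $L$ stages costs $\gtrsim L^{k/(4L)}$. At $L=\lceil k/\log k\rceil$, this is $k^{\Omega(\log k)}$, while hint-decreasing is polynomial.*
3. *For three cups, the update (2) learns the full task from $4^{k+o(k)}$ rollouts. With two, three or four equal depth-increasing blocks, it needs at least $8^{k-o(k)}$, $5.66^{k-o(k)}$ or $4.35^{k-o(k)}$ rollouts, respectively, for the first stage alone.*

The reason is that a prefix task introduces an unknown absent from the full task: which tokens belong to the prefix. A hint-decreasing stage knows its token set.

## 3 Conclusion, Limitations, and Future Work

On group reasoning trees, wrongly accepted chains reduce the cost of learning an order from factorial to exponential. The base of the exponential is determined by a representation dimension, which the coverage coefficient does not detect. In these trees a shorter task can also be exponentially harder than a longer one.

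Our results assume uniform tokens, a known chain length and no index reuse. The lower bound of Thm. 2 does not cover several rollouts on one prompt. The lower bound of Thm. 3 does not cover algebraic algorithms outside the statistical-query model. We leave open the $\sqrt{\log k}$ gap in Thm. 2 and the sharp exponent for non-invertible steps.

## A Additional Related Work

**Outcome rewards for compositional tasks.** Huang et al. (2026) analyze REINFORCE on group composition and prove exponentially flat gradients at long horizons. They let the group grow and assume that, at fixed horizons, wrong orders almost never reach the right answer. In our regime these collisions dominate the gradient. Barzilai et al. (2026) describe the expected update through a task-advantage ratio and compute it for parity. Lemma 3 supplies the analogous computation for non-commuting steps. Rajaraman et al. (2026) prove curriculum benefits for semiautomata.

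**Hardness of state tracking.** Wang et al. (2025) and Giapitzakis et al. (2025) prove statistical-query lower bounds for permutation composition and for unknown semiautomata. Here the transitions are known and their order is hidden. We know of no earlier matching exponents for this problem. Zhang and Li (2026) show that the accuracy of order-blind prediction of a group product tends to $1/|[G,G]|$. Thm. 3 learns from the exponentially small information that survives averaging over orders.

**Borrowed tools.** For a group acting on itself, Cherniavsky et al. (2014) prove that the agreement probability of two orders depends only on the cycle count. The character sum in (1) is a form of the Frobenius–Mednykh formula. Counting cycles by Gaussian matrix integrals is standard (Harer & Zagier, 1986). Lemma 4 quantifies the sorting step of Christie (1996), and Lemma 5 is a version of the biased-coin search of Chandrasekaran and Karp (2014). The statistical-query lower bound uses the correlation method of Blum et al. (1994).

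## B Auxiliary Lemmas

Write $\mathbb E'$ and $\Pr'$ for a uniformly random order $S$ of the target's indices. Thus $\sigma=\sigma_S$ is a uniform $n$-cycle, while $\sigma_\star=\sigma_{S_\star}$ is fixed. Put $m_n(q)=\mathbb E'q^{-2g}$ and $\bar\Delta=\mathbb E'\Delta_g$.

**Lemma 1 (Zagier, 1995; see also Stanley, 2011).** *Define $\left[{n+1\atop j}\right]$ by $\sum_j\left[{n+1\atop j}\right]q^j=q(q+1)\cdots(q+n)$. Then $\Pr'[c=j]=2\left[{n+1\atop j}\right]/(n+1)!$ if $j\equiv n\pmod2$, and $\Pr'[c=j]=0$ otherwise.*

Summing over $j$ gives, for every integer $q\ge2$,

$$m_n(q)=q^{-n}\left[\binom{n+q}{n+1}-\binom q{n+1}\right]\sim\frac{q^{-n}n^{q-1}}{(q-1)!}\qquad(n\to\infty). \tag{3}$$

Since $\Delta_g\asymp D^{-2g}$, we have $\bar\Delta\asymp D^{-k}k^{D-1}$ and $\mathbb E'\Delta_g^2\asymp m_n(D^2)\asymp1/A_k$.

**Lemma 2 (Trace Identity).** *Let $Z_u$ be independent random $q\times q$ matrices, each with entries orthonormal in $L^2$. Put $T_\sigma=\operatorname{tr}(Z_0Z_{\sigma(0)}\cdots Z_{\sigma^{n-1}(0)})$. Then $\mathbb E[T_\sigma\overline{T_{\sigma_\star}}]=q^c$.*

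*Proof.* Expand $T_\sigma=\sum_\phi\prod_u(Z_u)_{\phi(u),\phi(\sigma u)}$ over maps $\phi$ into $[q]$. The terms $\phi$ and $\phi'$ of the two traces have inner product one if $\phi=\phi'$ and $\phi\circ\sigma=\phi\circ\sigma_\star$, and zero otherwise. There are $q^c$ such maps. ∎

**Lemma 3 (Each Correct Link Contributes a Factor $q$).** *Fix an integer $q\ge2$. Mark $r\le3$ points, including $0$, and condition on their positions in $\sigma$, counted from $0$. Let $\nu$ be the number of marked pairs $(u,v)$ with $\sigma(u)=v=\sigma_\star(u)$. Uniformly over the marks and their positions,*

$$\mathbb E'[q^{-2g}\mid\text{positions}]=(q^\nu+o(1))\,m_n(q).$$

*Proof.* **Step 1 (matrix integral).** In Lemma 2, take matrices with independent standard complex Gaussian entries. Replace the $m=n-r$ unmarked matrices in both traces by one common Gaussian matrix $Z$, and call the resulting traces $T$ and $T_\star$.

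Wick's formula sums over the $m!$ matchings between unmarked positions. These matchings are exactly the ways to complete $\sigma$. Hence

$$\mathbb E'[q^c\mid\text{positions}]=\mathbb E[T\overline{T_\star}]/m!.$$

Write $Z=\|Z\|_FY$. The matrix $Y$ is uniform on the Frobenius unit sphere and independent of $\|Z\|_F^2\sim\mathrm{Gamma}(q^2)$. By homogeneity,

$$\mathbb E'[q^c\mid\text{positions}]=\binom{m+q^2-1}{m}\,\mathbb E\,\Psi(Y), \tag{4}$$

where $\Psi(Y)$ is the expectation of $T\overline{T_\star}$ over the marked matrices, with $Z=Y$.

In each trace, a gap of length $p$ between consecutive marks carries $Y^p$, and the gap lengths sum to $m$. The function $\Psi$ is linear or conjugate-linear in each of these $2r$ gap matrices, with coefficients bounded in terms of $q$.

**Step 2 (concentration near rank one).** Let $\theta\le1$ be the spectral radius of $Y$, and fix a small $\epsilon>0$.

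On the compact set $\{\theta\le1-\epsilon\}$, the resolvent is bounded on the circle of radius $1-\epsilon/2$. Cauchy's formula gives $\|Y^p\|\le C_\epsilon(1-\epsilon/2)^p$. Hence $|\Psi|=O_\epsilon((1-\epsilon/2)^{2m})$ on this set. This is $o(\mathbb E\theta^{2m})$, because $\Pr[\theta>1-\epsilon/4]>0$.

If $\theta>1-\epsilon$, take a unit eigenvector with eigenvalue $\zeta$, $|\zeta|=\theta$, as the first vector of an orthonormal basis. This change of basis preserves the law of the marked matrices. In the new basis,

$$Y=\begin{pmatrix}\zeta&y\\0&Y'\end{pmatrix},\qquad \zeta^{-p}Y^p=\begin{pmatrix}1&\zeta^{-1}y\sum_{i=0}^{p-1}(Y'/\zeta)^i\\0&(Y'/\zeta)^p\end{pmatrix}.$$

Here $\|y\|^2+\|Y'\|_F^2\le2\epsilon$. So $\zeta^{-p}Y^p=e_1e_1^*+O(\sqrt\epsilon)$, uniformly in $p\ge1$. It follows that

$$\Psi(Y)=\theta^{2m}\big(\Psi_0+O(\sqrt\epsilon)\big),$$

where $\Psi_0$ is obtained by putting $e_1e_1^*$ in each nonempty gap and $I$ in each empty gap.

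**Step 3 (the limiting value).** The expectation forces each marked matrix to have the same row and column indices in both traces. A gap from $u$ to $v$ equates the column index of $Z_u$ with the row index of $Z_v$. A nonempty gap also forces their common value to be $1$. So $\Psi_0$ counts the solutions of these constraints.

Each index belongs to one gap of each trace, so the gaps form alternating cycles. A cycle contributes a factor $q$ if all its gaps are empty, and a factor $1$ otherwise. There are three possible lengths.

- Two empty gaps form a pair counted by $\nu$.
- Four empty gaps require $\sigma(u)=\sigma_\star(u')=v$ and $\sigma(u')=\sigma_\star(u)=v'$, with $u\ne u'$. Neither permutation has a fixed point, so this needs four distinct marks.
- Six empty gaps force $n=3$.

Thus $\Psi_0=q^\nu$ for $n>3$.

**Step 4 (normalization).** Letting $m\to\infty$ and then $\epsilon\to0$ gives $\mathbb E\Psi=(q^\nu+o(1))\mathbb E\theta^{2m}$. Changing $m$ by at most two changes the binomial coefficient in (4) by a factor $1+o(1)$. The same holds for $\mathbb E\theta^{2m}$, whose mass concentrates at $\theta=1$. Dividing (4) by its unconditioned case $r=1$, $\nu=0$ proves the lemma. ∎

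**Lemma 4 (Random Repair).** *Suppose $\sigma\ne\sigma_\star$. Draw points $u,v,u',v'$ independently and uniformly. With probability at least $1/(2c^2n^2)$, the permutation $\sigma\,(u\,v)(u'\,v')$ is an $n$-cycle of genus $g-1$.*

*Proof.* Right multiplication by a transposition splits a cycle containing both of its points, and otherwise merges two cycles.

Let $\omega=\sigma_\star^{-1}\sigma$, which has $c\le n-2$ cycles. By Cauchy–Schwarz, $u$ and $v$ are distinct points of one cycle of $\omega$ with probability at least $1/c-1/n\ge1/(2c^2)$. In that case $\sigma_1=\sigma(u\,v)$ has two cycles, and $\omega_1=\sigma_\star^{-1}\sigma_1$ has $c+1$.

If $\omega_1$ preserved both cycles of $\sigma_1$ as sets, so would the $n$-cycle $\sigma_\star$, which is impossible. So there is a pair $u'$, $v'=\omega_1(u')$ lying in different cycles of $\sigma_1$. This pair is drawn with probability $n^{-2}$. It merges $\sigma_1$ into one cycle and splits $\omega_1$ into $c+2$. ∎

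**Lemma 5 (Sequential Search).** *Suppose a sampler returns independent paths, each either good, with $J\ge J_+$, or bad, with $J\le J_-<J_+$. Suppose a draw is good with probability at least $p$. A good path can be found with probability $1-\delta$ using*

$$O\big((J_+-J_-)^{-2}(p^{-1}+\log\delta^{-1})\big)$$

*queries in expectation, with an absolute constant.*

*Proof.* A *vote* compares the average of $\lceil8(J_+-J_-)^{-2}\rceil$ rewards with $(J_++J_-)/2$. By Hoeffding's inequality, it errs with probability less than $1/10$.

For each drawn path, start a counter at $1$ and move it up or down by independent votes. Discard the path at $0$, and return it at $M=1+\lceil\log(2/(p\delta))\rceil$. By gambler's ruin, a bad path uses $O(1)$ expected votes and is returned with probability at most $9^{1-M}\le p\delta/2$. A good path uses $O(M)$ expected votes and is returned with probability at least $8/9$.

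In expectation there are at most $9/(8p)$ draws, of which at most $9/8$ are good. The bounds on error and cost follow. ∎

**Lemma 6 (Second-Moment Lower Bound).** *Let the target be uniform on a set of $M\ge2$ paths. Suppose numbers $J_0(S)\in[1/V,1/2]$, independent of the target, satisfy $\mathbb E_{S_\star}(J(S)-J_0(S))^2\le\kappa$ for every $S$. Then $T^\star=\Omega(1/(V\kappa))$, with an absolute constant.*

*Proof.* Consider a successful learner with budget $T$. Necessarily $T\ge1$. Count its output as one further play.

Let $P_0$ be the law of its transcript under the means $J_0$. Let $P_{S_\star}$ be the law under the true means, except that the mean of $S_\star$ is reset to $J_0(S_\star)$. The reset does not change the probability of ever playing $S_\star$, which is at least $2/3$.

Under $P_0$, that probability averages to at most $(T+1)/M$. Applying the hypothesis to a path in the target set gives $1/M\le4\kappa$.

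All means now lie in $[1/V,5/8]$, by Prop. 1. So each Bernoulli KL divergence is at most $\frac83V$ times the squared difference of the means. The chain rule gives $\mathbb E_{S_\star}\mathrm{KL}(P_0\|P_{S_\star})\le\frac83VT\kappa$. Pinsker's and Jensen's inequalities yield

$$\tfrac23\le4(T+1)\kappa+\sqrt{\tfrac43VT\kappa},$$

which proves the claim. ∎

## C Details and Proofs of the Main Results

### C.1 Proof of Proposition 1

If the index sets differ, $S$ reads a token that $S_\star$ does not. Conditional on the other tokens, $f_S(x)$ is uniform and $f_{S_\star}(x)$ is fixed. Hence $J=1/V$.

Otherwise, write $x_S=x_{s_1}\cdots x_{s_k}$, and let $\rho$ be a unitary irreducible representation of dimension $q$. The law of the prompt is invariant under simultaneous conjugation. So $E=\mathbb E[\rho(x_S)\rho(x_{S_\star})^*]$ is scalar, by Schur's lemma.

By Schur orthogonality, the entries of $\sqrt q\,\rho(x_u)$ are orthonormal. Adding an independent uniform token $x_0$ and applying Lemma 2 gives

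$$q^{-1}\operatorname{tr}E=\mathbb E\big[\operatorname{tr}\rho(x_0x_S)\,\overline{\operatorname{tr}\rho(x_0x_{S_\star})}\big]=q^{c-n}=q^{-2g}.$$

Let $e_z^{(j)}$ be the projection onto $U_j$ of the basis vector of state $z$. Transitivity gives $\|e_z^{(j)}\|^2=D_j/V$. Therefore

$$\mathbb E\big\langle e^{(j)}_{f_S(x)},e^{(j)}_{f_{S_\star}(x)}\big\rangle=D_j^{1-2g}/V. \tag{5}$$

Summing over $j$ proves (1).

The one-dimensional constituents span the vectors fixed by $[G,G]$, so $\lambda$ counts the orbits of $[G,G]$. This subgroup is normal and nontrivial, so its orbits have a common size of at least two. Thus $\lambda\le V/2$. For $g\ge1$, we get $J\le(\lambda+(V-\lambda)/4)/V\le5/8$. ∎

### C.2 Proof of Theorem 1

Put $\mu=\bar\Delta/B$, so that $N_0\asymp k^2/(d\mu^2)$. For large $k$ we have $\mu\le1/d$: either $B\ge d$, or $k=d$ and $\bar\Delta$ is exponentially small.

**Step 1 (the gradient).** Let $s_0=i_0=0$, $I_t=[d]\setminus\{s_1,\dots,s_t\}$ and $w_t=1/(d-t)$. At $W=0$ both softmaxes are uniform. The chain rule gives $\partial\log\pi_W(S)/\partial W_{aj}=\xi_{aj}/\beta$, where

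$$\xi_{aj}=\sum_{t=0}^{k-1}w_t\mathbf 1\{s_t=a\}\big(\mathbf 1\{s_{t+1}=j\}-w_t\mathbf 1\{j\in I_t\}\big).$$

Scores have mean zero, so Prop. 1 gives

$$\gamma_{aj}:=\mathbb E[R\xi_{aj}]=\frac1B\Big(\frac{\lambda-1}V\,\mathbb E'\xi_{aj}+\mathbb E'[\Delta_g\xi_{aj}]\Big). \tag{6}$$

Fix a row $a=i_p$ with $0\le p<k$. Call $j\ne a$ *inside* if it occurs in $S_\star$, and *outside* otherwise.

For outside $j$, we have $\xi_{aj}\le0$ under $\Pr'$, so $\gamma_{aj}\le0$. For inside $j$, the quantity $\mathbb E'\xi_{aj}$ does not depend on $j$. It is nonnegative because $1/(k-t)\ge w_t$. It remains to compute the second term of (6) for inside $j$.

**Step 2 (margins).** By (3), constituents of dimension greater than $D$ contribute a vanishing fraction of $\bar\Delta$. Lemma 3 therefore gives

$$\mathbb E'[\Delta_g\mid\text{positions of }0,a,j]=(D^\nu+o(1))\bar\Delta.$$

For the root row, this yields

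$$\mathbb E'[\Delta_g\xi_{0j}]=\frac{w_0\bar\Delta}k\Big(D^{\mathbf 1\{j=i_1\}}-\frac kd+o(1)\Big). \tag{7}$$

For the other rows, put

$$H=\sum_{t=1}^{k-1}w_t,\qquad H'=\sum_{t=1}^{k-1}(k-t)w_t^2\le H.$$

Since $w_t\ge w_{k-1}/(k-t)$, the largest weight satisfies $w_{k-1}\le H/\log k$. Also, for every integer $M\ge1$,

$$\sum_{t=1}^{k-1}w_t^2\le\sum_{t=1}^{k-1}\frac{w_t}{k-t}\le Mw_{k-1}+\frac HM.$$

Hence this sum is $o(H)$.

The positions $(t,u)$ of $(a,j)$ are uniform over $k(k-1)$ pairs. The two terms of $\xi_{aj}$ contribute as follows.

- The positive term puts weight $w_t$ on $u=t+1$. Here $\nu=\mathbf 1\{j=i_{p+1}\}$ unless $t\in\{1,k-1\}$. These exceptions have weight $o(H)$.
- The negative term puts weight $w_t^2$ on each $u>t$, for a total of $H'$. Here $\nu=0$ unless $t=1$, $u=t+1$ or $u=k$. These exceptions have weight at most $w_1+2\sum_tw_t^2=o(H)$.

Consequently,

$$\mathbb E'[\Delta_g\xi_{aj}]=\frac{\bar\Delta}{k(k-1)}\Big(D^{\mathbf 1\{j=i_{p+1}\}}H-H'+o(H)\Big). \tag{8}$$

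Since $D\ge2$, equations (6)–(8) show that the true child has the largest $\gamma_{aj}$ once $k$ is large. Its margin is at least $w_0\mu/(2k)$ in the root row and $H\mu/(2k^2)$ in the other rows.

**Step 3 (upper bound).** In the root row, $|\xi_{0j}|\le w_0$ and $\mathbb E\xi_{0j}^2\le w_0^2/d$. In the other rows, $|\xi_{aj}|\le w_{k-1}$ and

$$\mathbb E\xi_{aj}^2\le\sum_{t\ge1}w_t^3\Pr[s_t=a,\ j\in I_t]=\frac{\sum_{t\ge1}w_t^2}{d(d-1)}\le\frac{w_{k-1}H}{d(d-1)}.$$

Apply Bernstein's inequality and a union bound over at most $d^2$ entries. With probability $1-\delta$, each empirical mean is within a quarter of its row's margin, provided $N$ exceeds a constant times

$$\Big[\frac{k^2}{d\mu^2}+\frac k\mu+\frac{w_{k-1}}H\Big(\frac{k^4}{d^2\mu^2}+\frac{k^2}\mu\Big)\Big]\log\frac d\delta.$$

The bracket is $O(kN_0)$. If $k\le d/2$, then $w_{k-1}/H\le2/(k-1)$ and the bracket is $O(N_0)$.

Take $\eta$ large enough that half of each margin, multiplied by $\eta/\beta$, exceeds $\log(3d)$. Along the target path, the true child then receives attention at least $3/4$. Each wrong child is sampled with probability at most $e^{-1/(2\beta)}\le\varepsilon/(kd)$. A union bound proves item 1.

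**Step 4 (lower bound).** Let $Y=R(\mathbf 1\{s_1=i_1\}-\mathbf 1\{s_1=i_2\})$. The difference $W_{0i_1}-W_{0i_2}$ is a positive multiple of a sum of $N$ independent copies of $Y$. By (6) and (7), $|\mathbb EY|\lesssim\mu/k$. By Prop. 1, $\Pr[Y\ne0]\ge2/(Vd)$.

Compare $Y$ with the symmetric law on $\{0,\pm1\}$ that has the same mass at zero. The KL divergence is at most the $\chi^2$ divergence, which equals $(\mathbb EY)^2/\Pr[Y\ne0]\lesssim1/N_0$. Under the symmetric law, the sum is nonpositive with probability at least $1/2$. For small $c_1$, Pinsker's inequality makes this probability at least $1/3$ under the true law.

On that event, the updated policy selects $i_1$ with probability at most $1/2$. Its mean reward is then at most $\frac12+\frac12\cdot\frac58=\frac{13}{16}$. ∎

### C.3 Proof of Theorem 2

**Step 1 (lower bounds).** Apply Lemma 6 to all targets, with $J_0=1/V$. If $\lambda=1$, then $\kappa=B^{-1}\mathbb E'\Delta_g^2\asymp1/(BA_k)$. If $\lambda>1$, we may take $\kappa=1/B$.

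For $\lambda>1$ and $k\ge2$, also apply the lemma to the orders of one fixed index set. Take $J_0=\lambda/V$ on these orders and $J_0=1/V$ elsewhere. Then $\kappa=\mathbb E'\Delta_g^2\asymp1/A_k$. For $k=1$, the term $A_k$ is a constant. This proves the lower bounds.

**Step 2 (search and repair).** First let $\lambda=1$. Call a path *$h$-good* if it has the target's index set and genus at most $h$. Since $\Delta_{h+1}\le\Delta_h/4$, Lemma 5 applies to this notion with

$$J_+=\lambda/V+\Delta_h,\qquad J_-=\lambda/V+\Delta_h/4.$$

Fix $h_0$ with $p_0=\Pr'[g=h_0]>0$, and put $c_0=n-2h_0$. The algorithm has two phases.

1. Find an $h_0$-good path by sampling from the base policy, with $p=p_0/B$.
2. For $j=1,\dots,h_0$, replace the current path by an $(h_0-j)$-good one. The sampler returns the current path with probability $1/2$. Otherwise it applies the move of Lemma 4, keeping the current path if the result is not an $n$-cycle.

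If the earlier searches succeeded, search $j$ has $p\ge1/(4(c_0+2j)^2n^2)$. Give it error probability $2^{-j}/20$, counting the first phase as $j=0$. A $0$-good path is the target.

We have $\Delta_{h_0-j}^{-2}\le16^{-j}\Delta_{h_0}^{-2}$. Summing over $j$, the expected cost until completion or the first error is at most an absolute constant times

$$\Delta_{h_0}^{-2}\big(B/p_0+c_0^2n^2\big). \tag{9}$$

If $\lambda>1$, first find the index set by Lemma 5, with $J_-=1/V$, $J_+=\lambda/V$, $p=1/B$ and error $1/20$. This costs $O(B)$. Then run the two phases on that set, so that (9) applies with $B=1$.

In either case, stop at ten times the bound on expected cost. By Markov's inequality, the total failure probability is at most $3/20+1/10<1/3$.

**Step 3 (choice of $h_0$).** Let $q=D^2\ge4$. Let $\mathsf C$ be a sum of independent Bernoulli variables with means $q/(q+i)$, for $0\le i\le n$. By Lemma 1, for $j\equiv n\pmod2$,

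$$\Pr{}'[c=j]\,q^j=2\binom{n+q}{n+1}\Pr[\mathsf C=j].$$

The mean of $\mathsf C$ is $q\log n+O(1)$, and its variance is at most its mean. For $n\ge q$ its parity is uniform, because one summand is a fair coin. Chebyshev's inequality therefore gives an integer $c_0\equiv n\pmod2$ with

$$c_0=q\log n+O(\sqrt{\log n}),\qquad \Pr[\mathsf C=c_0]\gtrsim1/\sqrt{\log n}.$$

Take $h_0=(n-c_0)/2$. Since $\Delta_{h_0}^2\asymp q^{c_0-n}$, the first term of (9) is $O(BA_k\sqrt{\log n})$.

The second term is $q^nn^{2-q\log q+o(1)}$. For $q\ge4$ we have $q\log q>q+1$, so this term is $o(q^nn^{1-q})=o(A_k)$. For bounded $k$, take $h_0=0$ and enlarge the constant. ∎

### C.4 Proof of Theorem 3

**Step 1 (link statistics).** Choose a constituent $U_j$ of dimension $D$, and let $\varphi(z)=\sqrt{V/D}\,e_z^{(j)}$, a unit vector. For distinct $u,v\in\{0,\dots,k\}$, define

$$h_{uv}(x)=\mathbb E'[\varphi(f_S(x))\mid\sigma_S(u)=v],\qquad \psi_{uv}(x,y)=\operatorname{Re}\langle h_{uv}(x),\varphi(y)\rangle.$$

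These functions do not depend on the target, because $k=d$.

If two cycles share the link $u\to v$, contracting it lowers both $n$ and $c$ by one and preserves the genus. A uniform cycle containing the link contracts to a uniform $(n-1)$-cycle. Put $m=m_{n-1}(D)\asymp D^{-k}k^{D-1}$. Applying (5) to two independent cycles containing the link gives $\mathbb E\|h_{uv}\|^2=m$. Since $|\psi_{uv}(x,y)|\le\|h_{uv}(x)\|$, the second moment of $\psi_{uv}$ is at most $m$ under any law of the label.

By (5), the mean of $\psi_{uv}$ on labeled examples is $\mathbb E'[D^{-2g}\mid\sigma(u)=v]$. For a true link, this equals $m$. For a false link, apply Lemma 3 with $u$ relabeled as the origin. Together with (3), it gives the mean

$$(1+o(1))\,m_n(D)=(D^{-1}+o(1))\,m.$$

For large $k$, the gap between true and false links is at least $m/3$.

**Step 2 (algorithm).** Median-of-means estimates all $k(k+1)$ means within $m/7$ from $O(m^{-1}\log(k/\delta))$ examples. This identifies every link. The same functions serve as statistical queries with $\tau=\sqrt m/7$, giving $Q/\tau^2=O(k^2/m)$.

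To compute $h_{uv}(x)$, merge $x_u$ and $x_v$ into the token $x_ux_v$. If $u=0$ or $v=0$, instead fix the other token in the first or last position. It remains to average a product over all orders of a multiset of group elements. Conditioning on the first element gives a recursion over at most $(k+1)^{|G|}$ submultisets.

**Step 3 (lower bound).** Let $F_S(x)=\sum_{j:D_j\ge2}e^{(j)}_{f_S(x)}$. The one-dimensional components of $e_{f_S(x)}$ do not depend on the order $S$. So for every query $\psi$ there is a number $\psi_0$, independent of $S$, with

$$\mathbb E\,\psi(x,f_S(x))=\psi_0+\mathbb E\langle\psi(x,\cdot),F_S(x)\rangle.$$

By (5), the Gram matrix of the functions $F_S$ has nonnegative entries $\Delta_{g(S,S')}$ and row sums $k!\bar\Delta$. Its operator norm is therefore $k!\bar\Delta$. Hence

$$\mathbb E'\big|\mathbb E\langle\psi(x,\cdot),F_S(x)\rangle\big|^2\le V\bar\Delta\,\|\psi\|^2.$$

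Fix the learner's randomness and answer each query with $\psi_0$. By Markov's inequality, these answers are valid for all but a $QV\bar\Delta/\tau^2$ fraction of targets. The resulting output is correct for only one target. Success therefore requires $2/3\le QV\bar\Delta/\tau^2+1/k!$, which proves the lower bound. ∎

### C.5 Proofs of the Corollaries

**Corollary 1.** Here $\lambda=1$ and $\Delta_g=(1-1/V)(V-1)^{-2g}$. Put $q=(V-1)^2$ and $\kappa=B^{-1}(1-1/V)^2m_n(q)$.

Lemma 6 gives $T^\star=\Omega(1/(V\kappa))$. Some $h_0$ satisfies $p_0\Delta_{h_0}^2\ge B\kappa/n$, so (9) gives $T^\star=O(n^5/\kappa)$. Both constants are absolute.

Let $\Pi_\pm=\prod_{i=1}^n(1\pm i/q)$. The exact formula in (3) reads

$$k!\,m_n(q)=\frac q{n(n+1)}(\Pi_+-\Pi_-).$$

Since $q$ is an integer, $0\le\Pi_-\le1$. Also $\Pi_+\ge1+1/q$. Thus $\Pi_+/(q+1)\le\Pi_+-\Pi_-\le\Pi_+$, which proves the formula for $T^\star$.

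Finally, $\log\Pi_+=\Theta(k^2/V^2)$ when $q\ge n$, and $\log\Pi_+=\Omega(k)$ otherwise. This gives the threshold. ∎

**Corollary 2.** Item 1 follows from Thm. 2 applied to $T^\star(b_r,b_r)$ with $b_r\le\lceil k/L\rceil$. Blocks of length one cost nothing.

For item 2, the blocks with $\ell_{r-1}<k/2$ have total length at least $k/2$. One of them has length $b\ge k/(2L)$ and more than $k/2$ candidate indices. By Thm. 2, its cost $T$ satisfies both $T\gtrsim(k/(2b))^b$ and $T\gtrsim A_b\gtrsim3^b$. Hence $T^2\gtrsim(3k/(2b))^b$.

The function $b\log(3k/(2b))$ is concave, and it is at least $k\log L/(2L)$ at both ends of $[k/(2L),k]$. Therefore $T\gtrsim L^{k/(4L)}$.

For item 3, the full task is Thm. 1 with $B=1$ and $D=2$. The first curriculum stage is Thm. 1 with $k$ tokens and chain length $k/L$. Its cost is $\binom k{k/L}^24^{k/L}$, up to polynomial factors. By Stirling's formula, the exponential bases for $L=2,3,4$ are $8$, $9/2^{2/3}>5.66$ and $16\sqrt2/3^{3/2}>4.35$. ∎
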